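\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}
\title{Spearman's uniform metric is asymptotically independent of the whole Robinson--Schensted shape and cycle type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Two rankings of the same $n$ objects can be compared by many different metrics. Having computed some of them, one would like to know how much has been learned about the others. For unrelated rankings this is a question about the joint law of several functions of one uniform permutation $\sigma\in S_n$.

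Jiang \cite{J} studied this question for Spearman's uniform metric $\rho_\infty(\sigma)=\max_i|\sigma(i)-i|$. He showed that, after normalization, it is asymptotically independent of each of three families: finitely many Spearman sums $\rho_q$, a fixed number of rows and columns of the Robinson--Schensted shape, and class functions having a weak limit. These statements concern weak limits, and they treat one family at a time.

We prove that the exact value of $\rho_\infty$ is asymptotically independent, \emph{in total variation}, of the pair formed by the \emph{whole} shape and the whole cycle type. The normalized Spearman sums and Kendall's tau can be adjoined to this pair, provided that they are tested by Lipschitz functions. This is Theorem~\ref{main}, which contains the three theorems just mentioned. It also covers statistics that no weak limit of the first rows can see, such as the parity of Ulam's distance or the exact lengths of rows in the bulk. We obtain no rate in Theorem~\ref{main}. For the cycle type alone we find the exact rate: the distance from independence is asymptotic to $\frac92e^{-5/2}/n$ (Theorem~\ref{rate}).

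Much of the later work near \cite{J} concerns limit laws on a conjugacy class, for monotone subsequences \cite{K,Du} and for pattern counts \cite{FK,Du}. Conditioning on the shape is less well understood; Erickson \cite{E} studies the marginals of a permutation of prescribed shape. The closest result to ours is due to Marciniak, Ma\'slanka and \'Sniady \cite{MMS}. They show that the growth of the first few rows during the last $O(\sqrt n)$ insertions is asymptotically Poisson and independent of the final shape. Their result is about a tableau, whereas $\rho_\infty$ is read from two opposite corners of the permutation matrix.

Our main step passes from the tableaux to the matrix. We construct a coupling that almost resamples one corner, preserves every row of the shape exactly, and moves only a tight number of points in Hammersley's picture (Lemma~\ref{coupling}). Section~\ref{cycles} is auxiliary and allows us to carry the cycle type along.

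\section{Metrics and tableaux on the symmetric group}

We identify an invariant metric with the distance to the identity; see \cite[Chapter 6]{D} for background. Besides $\rho_\infty$ we use
\[
\rho_q(\sigma)=\sum_{i=1}^n|\sigma(i)-i|^q\quad(1\le q<\infty),\qquad
\tau(\sigma)=\#\{i<j:\sigma(i)>\sigma(j)\}.
\]
Let $c_j(\sigma)$ be the number of $j$-cycles and $c^{(d)}=(c_1,\dots,c_d)$. Every bi-invariant metric is a function of the cycle type $\cyc\sigma=c^{(n)}(\sigma)$.

We use the standard theory of the Robinson--Schensted correspondence and of characters of $S_n$, as in \cite{Sa}. The correspondence sends $\sigma$ to a pair $(P,Q)$ of standard tableaux of a common shape $\sh\sigma$. Ulam's distance is $n$ minus the first row of the shape. Reversing the positions or the values transposes the shape. Words with the same insertion tableau $P$ are Knuth equivalent. Replacing a consecutive subword by a Knuth equivalent one preserves $P$; the basic example is $xzy\leftrightarrow zxy$ for $x<y<z$. We write $\chi^\nu$ for the irreducible character indexed by $\nu$, $f^\nu$ for its degree, and $(n)_r=n(n-1)\cdots(n-r+1)$.

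\section{Asymptotic independence in total variation}

Write $\cL(X)$ for the law of $X$ and $\|\cdot\|$ for the total variation norm, which on a countable set is half the $\ell^1$ norm.

\begin{definition}
Put
\[
\beta(X;Y)=\|\cL(X,Y)-\cL(X)\otimes\cL(Y)\|=\E\|\cL(X\mid Y)-\cL(X)\|.
\]
Two sequences are \emph{asymptotically independent in total variation} if $\beta(X_n;Y_n)\to0$.
\end{definition}

Applying a function to $X$ or to $Y$ cannot increase $\beta$. Altering $X$ on an event of probability $\epsilon$ changes $\beta$ by at most $2\epsilon$. If $\E\|\cL(X\mid Y)-\nu\|\le\epsilon$ for some nonrandom law $\nu$, then $\beta(X;Y)\le2\epsilon$.

\begin{definition}
A sequence $W_n:S_n\to\R^D$ is \emph{stable} if there are $\epsilon_n\to0$ such that exchanging two adjacent positions, or two adjacent values, changes $W_n$ by at most $\epsilon_n/n$.
\end{definition}

Such an exchange changes $\tau$ by $1$ and $\rho_q$ by at most $2qn^{q-1}$. Hence any fixed finite list of the statistics $n^{-3/2}(\tau-\E\tau)$ and $n^{-q-1/2}(\rho_q-\E\rho_q)$ is stable. These are the scales of their central limit theorems.

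\section{Bi-invariant metrics and block rearrangements}\label{cycles}

Let $L_n\to\infty$ be powers of $3$ with $L_n\le\sqrt n$. Choose an interval $J\subset[n]$ whose length is a multiple of $L_n$ and which omits between $n^{2/3}$ and $2n^{2/3}$ positions at each end. For $L$ dividing $L_n$, cut $J$ into blocks of length $L$. Let $G_L(\sigma)$ record the values of $\sigma$ outside $J$ and the Knuth class of the word in each block. Given $G_L$, the words in the blocks are independent and uniform in their classes. Put
\[
G=G_{L_n},\qquad \beta_d=\beta(c^{(d)}(\sigma);G(\sigma)).
\]
Then $G$ determines $\sh\sigma$, and $G$ is a function of each $G_L$. We will show that $\beta_n\to0$, first treating bounded $d$ and then climbing through the scales.

\begin{lemma}\label{letters}
Let $\pi$ be uniform in $S_L$ and let $\pi'$ be uniform in its Knuth class. Then
\[
\alpha_L:=\frac1L\sum_{u=1}^L\PP[\pi(u)=\pi'(u)]\longrightarrow0\qquad(L\to\infty).
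\]
\end{lemma}

\begin{proof}
Let $b_L=\PP[\pi(1)=\pi'(1)]$. The $u$th term of the sum is $\E\sum_x\PP[\pi(u)=x\mid P(\pi)]^2$. Condition instead on the first $u-1$ letters and the Knuth class of the remaining word. By Jensen's inequality the term is at most $b_{L-u+1}$. So it suffices to show $b_L\to0$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. By Romik and \'Sniady \cite[Theorem 1.4]{RS}, this sequence is almost surely a measurable function of its infinite recording tableau. Thus for $\epsilon>0$ there are $s$ and $\phi$ with $\PP[|U_1-\phi(Q_s)|>\epsilon]<\epsilon$, where $Q_s$ is the recording tableau of the first $s$ letters.

Let $U'$ be uniform in the Knuth class of $(U_1,\dots,U_L)$. It has the same law as that word. Given their common shape $\lambda$, the two recording tableaux are independent and uniform. For a tableau $Q^\circ$ of shape $\kappa\vdash s$, the branching rule gives
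\[
\PP[Q_s=Q^\circ\mid\lambda]=\frac1{s!}\sum_{g\in S_s}\chi^\kappa(g)\frac{\chi^\lambda(g)}{f^\lambda}.
\]
By orthogonality, $\E(\chi^\lambda(g)/f^\lambda)^2$ is the reciprocal of the size of the class of $g$ in $S_L$. This tends to $0$ unless $g$ is the identity. So $Q_s$ and $Q_s'$ are asymptotically independent. As $\epsilon$ is arbitrary, $(U_1,U_1')$ converges in law to two independent uniform variables. The diagonal is closed and null for the limit, so $b_L=\PP[U_1=U_1']\to0$.
\end{proof}

\begin{lemma}\label{short}
For fixed $d$, $\beta_d\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Fix integers $a_1,\dots,a_d\ge0$, and put $f=\prod_j(c_j)_{a_j}$ and $t=\sum_jja_j$. Then $f(\sigma)=\sum_\Gamma1_{\{\Gamma\subset\sigma\}}$, where $\Gamma$ runs over lists of disjoint cycles with $a_j$ cycles of length $j$. For large $n$ we have $\E f=\prod_jj^{-a_j}$, and $\E f^4$ is bounded.

Fix a power $L$ of $3$, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $G_L$. Then
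\[
\E\big[\E[f\mid G_L]^2\big]=\sum_{\Gamma,\Gamma'}\PP[\Gamma\subset\sigma,\ \Gamma'\subset\sigma'].
\]
Regard positions outside $J$ as blocks of length one. Let $V$ be the set of symbols in $\Gamma$ or $\Gamma'$, and $v=|V|$. In each block $\sigma$ and $\sigma'$ take the same set of values. The event therefore prescribes the block of $\sigma^{-1}(x)$ for every $x\in V$, and it has probability at most $L^v/(n)_v$. Only $o(n^v)$ pairs have $V\not\subset J$ or two elements of $V$ in one block. These contribute $o(1)$.

In any other pair with positive probability, a common symbol has the same predecessor in $\Gamma$ and in $\Gamma'$. So the lists are disjoint or share a cycle. If they are disjoint, consider the permutation equal to $\sigma'$ on the blocks meeting $\Gamma'$ and to $\sigma$ elsewhere. It is uniform, so the probability is $1/(n)_{2t}$. These pairs contribute $(\E f)^2+o(1)$.

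The remaining pairs contribute at most $(\E f^4)^{1/2}\PP[B]^{1/2}$, where $B$ is the event that $\sigma$ and $\sigma'$ share a cycle of length at most $d$. We have
\[
\PP[B]\le\sum_{j\le d}\frac1n\sum_{i=1}^n\PP[\sigma'(i)=\sigma(i)\mid i\text{ lies in a $j$-cycle of }\sigma].
\]
Let $i$ be the $u$th position of a uniformly chosen block in $J$, and condition as indicated. The values in that block, divided by $n$, converge in law to $L$ independent uniform variables. (For $j=1$, the value $\sigma(i)/n=i/n$ is asymptotically uniform because the block is random.) Their relative order is therefore asymptotically uniform, and $\PP[B]\le d\alpha_L+o(1)$.

Since $G$ is a function of $G_L$, Lemma~\ref{letters} now gives $\operatorname{Var}\E[f\mid G]\to0$. Every subsequence thus has a further subsequence along which all conditional factorial moments of $c^{(d)}$ converge almost surely to those of independent Poisson variables with means $1,\frac12,\dots,\frac1d$. The method of moments finishes the proof, since weak convergence on $\mathbb Z^d$ implies convergence in total variation.
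\end{proof}

For longer cycles we use a Fourier bound in the manner of Diaconis and Shahshahani \cite{DS}. Let $\theta_s(\nu)$ be the average of $\chi^\nu/f^\nu$ over a group generated by $s$ disjoint transpositions. The \emph{level} of a partition is its number of boxes outside the first row.

\begin{lemma}\label{theta}
If $\nu\vdash n$ has level $l\ge1$ and $s\le n/100$, then $0\le\theta_s(\nu)\le2e^{-sl/(4n)}$.
\end{lemma}

\begin{proof}
By Young's rule, $\theta_s(\nu)$ is the probability that a uniform standard tableau of shape $\nu$ has no descent at $n-1,n-3,\dots,n-2s+1$. Remove its $2s$ largest entries in turn, and let $\kappa\vdash N$ be the current shape. Frobenius' formula for a transposition shows that the conditional probability of a descent at $N-1$ is
\[
1-\theta_1(\kappa)=\frac12\Big(1-\frac{\sum_i\binom{\kappa_i}2-\sum_i\binom{\kappa_i'}2}{\binom N2}\Big)\ge\frac{N-\kappa_1}{2(N-1)},
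\]
where $\kappa'$ is the transpose. By the hook formula, $N$ lies in the first row with conditional probability at least $(\kappa_1-\kappa_2)/N$. So each removal lowers the level with conditional probability at most $2l/N\le3l/n$. With $u=\lceil l/2\rceil$, the level drops at least $u$ times with probability at most
\[
\binom{2s}u(3l/n)^u\le(12es/n)^u\le e^{-l/2}.
\]
Until that happens, each descent has conditional probability at least $l/(4n)$. Hence $\theta_s(\nu)\le e^{-l/2}+e^{-sl/(4n)}$.
\end{proof}

\begin{lemma}\label{step}
There are absolute constants $C,d_0$ such that $\beta_d\le\beta_{d'}+Cd^{-1/5}$ for $d_0\le d\le n$, where $d'=\lfloor d^{9/10}\rfloor$.
\end{lemma}

\begin{proof}
Let $p=d^{-2/5}$ and $r=\lceil pn\rceil$. For large $d_0$ we have $3r\le n/100$. Choose an interval $K\subset[n/3,2n/3]$ consisting of $r$ consecutive triples, each inside a block. Let $t_i$ transpose the first two positions of the $i$th triple, and put $\cT_S=\langle t_i:i\in S\rangle$ and $\cT=\cT_{[r]}$.

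Call a triple \emph{open} if its third value lies between its first two values. If triple $i$ is open, then $G(\sigma t_i)=G(\sigma)$. Call a triple \emph{bad} if at least two of its values lie in $K$, and \emph{good} otherwise.

Let $\mathcal O$ be the orbit of $\sigma$ under conjugation by the permutations that fix $K$ pointwise. It determines $\cyc(\sigma t)$ for every $t\in\cT$. It also determines which positions of $K$ have values in $K$, and those values. Given $\mathcal O$, the other values on $K$ are a uniform sample without replacement from $[n]\setminus K$.

For a good triple $i$, let $q_i$ be the probability that it is open, given $\mathcal O$ and the values of the earlier triples. At least $n/4$ values remain on each side of $K$. There are three cases:
\begin{itemize}
\item If no value of the triple lies in $K$, then $q_i=1/3$.
\item If the third value lies in $K$, the triple is open when the other two fall on opposite sides of $K$.
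\item If the first or second value lies in $K$, it is open when the other two fall on the same side, with the third value nearer to $K$.
\end{itemize}
In each case $q_i\ge1/8$. Openness, badness and the numbers $q_i$ depend only on the coset $\sigma\cT$.

Given $\sigma$, form a set $S$ by independent choices. Include a good open triple with probability $1/(8q_i)$, a bad triple with probability $1/8$, and no other triple. Revealing the triples in order shows that $S$ is independent of $\mathcal O$ and that $|S|$ is binomial with parameters $r$ and $1/8$. Let $t$ be uniform in $\cT_S$, and let $t^\circ$ be its part on the good triples. The conditional law of $(t,t^\circ)$ given $\sigma$ depends only on $\sigma\cT$, so $\sigma t$ and $\sigma t^\circ$ are both uniform. Moreover $G(\sigma t^\circ)=G(\sigma)$.

If $c^{(d)}(\sigma t)\ne c^{(d)}(\sigma t^\circ)$, one of these permutations has a cycle of length at most $d$ meeting a bad triple. A given triple contains one of its own values with probability $O(1/n)$. Otherwise, by conjugation, its values are a uniform sample from its complement, independently of the lengths of the cycles through its positions. Hence
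\begin{equation}\label{bad}
\PP[c^{(d)}(\sigma t)\ne c^{(d)}(\sigma t^\circ)]=O\Big(\frac rn+r\,\frac dn\,p^2\Big)=O(d^{-1/5}).
\end{equation}

Given $(\sigma,S)$, the density of $\cyc(\sigma t)$ with respect to the law of the cycle type is $\sum_\nu a_\nu\chi^\nu$, where $a_\nu$ is the average of $\chi^\nu$ over $\sigma\cT_S$. Since $a_\nu$ is a function of the independent pair $(\mathcal O,S)$, Schur orthogonality gives $\E a_\nu^2=\E\theta_{|S|}(\nu)$. By Lemma~\ref{theta} this is at most $2e^{-pl/40}$ when $\nu$ has level $l$. There are at most $e^{3\sqrt l}$ partitions of level $l$, and $pl\ge l^{5/9}$ for $l>d'$. So the terms of level greater than $d'$ have total mean square at most
\[
\sum_{l>d'}2e^{3\sqrt l-l^{5/9}/40}=O(d^{-1}).
\]
By the Jacobi--Trudi formula, characters of level at most $d'$ are functions of $c^{(d')}$.

Let $\psi_d$ be the density of $\cL(c^{(d)}(\sigma)\mid G)$ with respect to $\cL(c^{(d)})$. Project the expansion above onto functions of $c^{(d)}$, average it given $G$, and use \eqref{bad}. This shows that $\psi_d$ is within mean $L^1$ distance $O(d^{-1/5})$ of a function of $c^{(d')}$ and $G$. It is then within twice that distance of its own projection onto functions of $c^{(d')}$, which is $\psi_{d'}$. The lemma follows from $\beta_d=\frac12\E\|\psi_d-1\|_{L^1}$.
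\end{proof}

\begin{corollary}\label{cyc}
$\beta(\cyc\sigma;G(\sigma))\to0$.
\end{corollary}

\begin{proof}
Fix a large $d$ and iterate Lemma~\ref{step}, starting at $n$, until the index is at most $d$. The indices decrease at least geometrically, so $\beta_n\le\beta_d+O(d^{-1/5})$. Apply Lemma~\ref{short} and let $d\to\infty$.
\end{proof}

\section{Hammersley's process near a corner}

Let $T=\sqrt n$ and let $\Pi_0$ consist of $n$ independent uniform points of $[0,T]^2$. Their ranks define a uniform permutation $\sigma$, independent of the two sets of coordinates. Let $\lambda(x,y)$ be the shape of the permutation formed by the points in $(x,T]\times(y,T]$, so that $\lambda(0,0)=\sh\sigma$.

We recall Viennot's shadow lines and Fomin's local rules \cite{Sa,Kr}, run from $(T,T)$ towards the origin. The level lines of the $j$th row $\lambda_j$ are staircases. Their north-east corners form a set $\Pi_{j-1}$ and their south-west corners form the next set $\Pi_j$. Let $\ell_j(z,s)$ be the length of a longest increasing chain of $\Pi_{j-1}$ in $(z_1,s_1]\times(z_2,s_2]$. Then $\lambda_j(z)=\ell_j(z,(T,T))$.

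Take any rectangular grid with at most one point of $\Pi_0$ in each row and each column of cells, the cells being closed on the north and east. For a cell $c$ with south-west vertex $v$ and other vertices $v_E,v_N,v_{NE}$, the local rules are
\begin{align}
\lambda_j(v)&=\max\{\lambda_j(v_E),\lambda_j(v_N)\}+|\Pi_{j-1}\cap c|,\label{max}\\
\lambda_j(v_{NE})&=\min\{\lambda_j(v_E),\lambda_j(v_N)\}-|\Pi_j\cap c|.\label{min}
\end{align}
Let $X_j$ and $Y_j$ be the sets of jumps of $\lambda_j(\cdot,0)$ and $\lambda_j(0,\cdot)$. By \eqref{min} and then \eqref{max}, the restrictions of $X_j,Y_j,\Pi_j$ to a rectangle $[0,x]\times[0,y]$ determine that of $\Pi_{j-1}$. In particular $(X_j,Y_j)_{j>k}$ determines $\Pi_k$.

The families $(X_j)$ and $(Y_j)$ are the rows of two tableaux with real entries. Given $\sh\sigma$ they are independent. The family $(X_j)$ is uniformly distributed subject to $|X_j|=\lambda_j(0,0)$ and
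\begin{equation}\label{order}
|X_j\cap(x,T]|\ge|X_{j+1}\cap(x,T]|\quad\text{for all }j,x,
\end{equation}
and the same holds for $(Y_j)$.

We use three published results.
\begin{enumerate}
\item[(a)] In the Plancherel growth process, the increase of a fixed row between times $N$ and $N+\lfloor t\sqrt N\rfloor$ converges in law to a Poisson variable of mean $t$ \cite[Theorem 1.1]{MMS}.
\item[(b)] Burke's theorem \cite{CG}: run Hammersley's process in a rectangle from independent unit Poisson processes of sources, sinks and interior points. Then the crossings of the two other sides and the dual corners are three independent unit Poisson processes.
\item[(c)] The first rows of $\sh\sigma$, centred at $2\sqrt n$ and divided by $n^{1/6}$, converge jointly to the top points of the Airy point process \cite{BOO}. We need only that the first row is $(2+o(1))\sqrt n$ and that each fixed gap between consecutive rows tends to infinity, both in probability.
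\end{enumerate}

\begin{lemma}\label{poisson}
Fix $A$ and $k$. Each of the following families converges in total variation to a family of independent unit Poisson processes:
\begin{enumerate}
\item[(i)] $\Pi_0\cap[0,A]^2$ and the jumps of $\lambda_1,\dots,\lambda_k$ along the top and right sides of $[0,A]^2$;
\item[(ii)] $\Pi_k\cap[0,A]^2$ and the sets $X_j\cap[0,A]$, $Y_j\cap[0,A]$ for $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the numbers of points in the four rectangles cut out by the lines through $(A,A)$. We may assume that $(A,T]^2$ holds $(1+o(1))n$ points and each of the two strips holds $(A+o(1))\sqrt n$. The points outside $[0,A]^2$ are now independent of those inside. They form a uniform full rook placement on a Ferrers board.

The growth diagram bijection \cite{Kr} identifies such placements with sequences of saturated chains
\[
\emptyset\nearrow\lambda(0,A)\searrow\lambda(A,A)\nearrow\lambda(A,0)\searrow\emptyset
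\]
of the given lengths. The two middle chains thus have weight $f^{\lambda(0,A)}f^{\lambda(A,0)}$. That is, $\lambda(A,A)$ has the Plancherel law, and the two chains are conditionally independent Plancherel growth processes started from it. Their steps occur at independent uniform order statistics on $[0,A]$.

From a shape $\mu\vdash N$, row $j$ grows with probability $p_j=f^{\mu+e_j}/((N+1)f^\mu)$, understood as $0$ if $\mu+e_j$ is not a partition. Under the Plancherel law we have the Vershik--Kerov bound
\begin{equation}\label{VK}
\E p_j^2=\sum_\mu\frac{(f^{\mu+e_j})^2}{(N+1)^2N!}\le\frac1{N+1}.
\end{equation}
As in \cite{MMS}, we use the fact that this is nearly attained. Summing over the steps of either chain, (a) and Fatou's lemma give $\sum\E p_j\ge A-o(1)$. With \eqref{VK} this gives $\sum\E(p_j-n^{-1/2})^2=o(n^{-1/2})$, and so $\sum\E|p_j-n^{-1/2}|=o(1)$.

Lump together the rows beyond $k$ and couple one step at a time. With probability $1-o(1)$, the rows chosen in both chains agree with independent symbols, each equal to any given $j\le k$ with probability $n^{-1/2}$. Poisson approximation of the binomial law gives (i).

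After a half turn, the level lines of $\lambda_j$ in $[0,A]^2$ form Hammersley's process. Its interior points are $\Pi_{j-1}$, and its sources and sinks are the jumps in (i). Its outputs are $X_j,Y_j,\Pi_j$. Applying (b) for $j=1,\dots,k$ in turn gives (ii).
\end{proof}

Fix $a>0$ and put $m=\lceil a\sqrt n\rceil$. The \emph{corner} of $\sigma$ is the matrix $C(\sigma)=(1_{\{\sigma(i)=i'\}})_{i,i'\le m}$. Given $k$, let $\xi_i=j$ if the $i$th smallest abscissa lies in $X_j$ with $j\le k$, and let $\xi_i=*$ otherwise. Define $\eta_i$ in the same way from the ordinates, and put $Z_k=(\xi_i,\eta_i)_{i\le m}$. The next lemma says that the corner forgets the lower rows.

\begin{lemma}\label{forget}
For every $\epsilon>0$ there are $k$ and functions $\phi_n$ such that $\PP[C(\sigma)\ne\phi_n(Z_k)]\le\epsilon$ for all large $n$.
\end{lemma}

\begin{proof}
Let $B=[0,x]\times[0,y]$, where $x$ and $y$ are the $m$th smallest abscissa and ordinate. Both tend to $a$ in probability. Call $j$ \emph{silent} if the letter $j$ does not occur in $Z_k$. Adding \eqref{max} and \eqref{min} and summing over the cells of $B$, we get for silent $j$
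\[
|\Pi_{j-1}\cap B|=|\Pi_j\cap B|-\big(\lambda_j(0,0)-\lambda_j(x,y)\big).
\]
The bracket is nonnegative, and by \eqref{min} it is positive if $\Pi_j\cap B\ne\emptyset$. So if $j-r+1,\dots,j$ are silent and $|\Pi_j\cap B|\le r$, then $\Pi_{j-r}\cap B=\emptyset$.

Define $\phi_n$ as follows. Find the first $j\le k$ that ends a run of $r$ silent indices, and take any value if there is none. Assume that $\Pi_{j-r}\cap B$ is empty, and run the local rules down to $\Pi_0$ on the $m\times m$ grid of ranks. This uses only $Z_k$.

The event that a given $j$ is chosen depends only on the letters $1,\dots,j$. By Lemma~\ref{poisson}(ii), with $j$ in place of $k$, it is asymptotically independent of $|\Pi_j\cap B|$. The upper limit of the failure probability is therefore at most
\[
\PP[\mathrm{Poisson}(a^2)>r]+(1-e^{-2ar})^{\lfloor k/r\rfloor}.
\]
Choose $r$ and then $k$ large.
\end{proof}

We next show that a change in the first rows near the origin does not spread. For $0<R<A$, let $\cE(j,R,A)$ be the event that some $s\ge(R,R)$ on the top or right side of $[0,A]^2$ satisfies
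\begin{equation}\label{meet}
\lambda_j(z)=\ell_j(z,s)+\lambda_j(s)\quad\text{for both }z=(R,0)\text{ and }z=(0,R).
\end{equation}

\begin{lemma}\label{coalesce}
For fixed $j$ and $R$, $\displaystyle\lim_{A\to\infty}\liminf_{n\to\infty}\PP[\cE(j,R,A)]=1$.
\end{lemma}

\begin{remark}
This is coalescence of geodesics. The proof is a form of the local comparison method of \cite{CP,BBS}.
\end{remark}

\begin{proof}
By Lemma~\ref{poisson} we may assume that $\Pi_{j-1}\cap[0,A]^2$ is a unit Poisson process, as are the jumps of $\lambda_j$ on the union $\partial$ of the top and right sides. For either $z$ in \eqref{meet}, $\lambda_j(z)$ is the maximum of $\ell_j(z,s)+\lambda_j(s)$ over $s\in\partial$ with $s\ge z$. By the laws of large numbers and monotonicity along each side,
\begin{align*}
\ell_j(z,s)+\lambda_j(s)-\lambda_j(A,A)&=2\sqrt{s_1s_2}+2A-s_1-s_2+o(A)\\
&=2A-(\sqrt{s_1}-\sqrt{s_2})^2+o(A)
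\end{align*}
in probability, uniformly in $s$. Fix $0<\delta<1/2$. With probability tending to one, all maximizers for both points $z$ lie on the arc of $\partial$ from $s^-=((1-\delta)A,A)$ to $s^+=(A,(1-\delta)A)$.

Put $D(s)=\ell_j((R,0),s)-\ell_j((0,R),s)$. Exchanging the tails of two crossing paths shows that $D$ is nondecreasing along this arc. Let $g(t)$ be the mean length of a longest chain in a Poisson rectangle of area $t$. By \eqref{VK}, with $N$ Poisson of mean $t$,
\[
0\le g'(t)\le\E(N+1)^{-1/2}\le t^{-1/2}.
\]
For $A\ge4R$, the two rectangles in $D(s^+)$ have areas at least $A^2/4$ that differ by $R\delta A$. Hence $\E D(s^+)\le2R\delta$, and by symmetry $\E[D(s^+)-D(s^-)]\le4R\delta$. Being integer valued, $D$ is constant on the arc with probability at least $1-4R\delta$. In that case the two maximizations have the same maximizers on the arc. Let $\delta\to0$.
\end{proof}

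The following lemma is deterministic. It rests on the fact that geodesics and dual geodesics need not cross, which is familiar from lattice last passage percolation \cite{Pi}.

\begin{lemma}\label{confine}
Let $A+1<T$, and let two configurations $\Pi_0,\Pi_0'$ both satisfy $\cE(j,R,A)$. Suppose that $\Pi_j$ and $\Pi_j'$ agree outside $[0,R]^2$, and that $(X_j,Y_j)$ and $(X_j',Y_j')$ agree outside $[0,R]$. Then $\Pi_{j-1}$ and $\Pi_{j-1}'$ agree outside $[0,A+1]^2$.
\end{lemma}

\begin{proof}
Take a grid of mesh less than $1$ suitable for both configurations, having $(R,R)$ and both points $s$ from \eqref{meet} as vertices. Consider first $\Pi_0$. For each of the two points $z$, take an up-right grid path from $z$ to $s$ through the south-west vertices of the cells of an optimal chain. By \eqref{max}, a step from $v$ lowers $\lambda_j$ by at least $|\Pi_{j-1}\cap c|$, where $c$ is the cell with south-west vertex $v$. By \eqref{meet}, equality holds at every step. So every step goes to a neighbour attaining the maximum in \eqref{max}.

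Stop the two paths at their first common vertex. Replace each vertex by the centre of the cell to its north-east, and join the two starting centres straight to the adjacent axes. This gives a simple curve from one axis to the other. The set $U$ of grid vertices on the origin's side contains all vertices of $[0,R]^2$ and is contained in $[0,A]^2$.

Let $v_{NE}\notin U$ be a vertex off the axes. We claim that the minimum in \eqref{min} is attained at a vertex outside $U$. The curve crosses the edge from $v_{NE}$ to $v_E$ only if a path steps from $v$ to $v_E$. In that case $v_N$ attains the minimum. The edge from $v_{NE}$ to $v_N$ is then not crossed, since at most one step leaves $v$. The same holds with $E$ and $N$ exchanged. If neither edge is crossed, both neighbours are outside $U$. This proves the claim.

We now show by induction that $\lambda_j'\le\lambda_j$ outside $U$. On the axes there is equality. For the north-east vertex $v_{NE}\notin U$ of a cell $c$, let $u\notin U$ attain the minimum. The cell lies outside $[0,R]^2$, so
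\[
\lambda_j'(v_{NE})\le\lambda_j'(u)-|\Pi_j'\cap c|\le\lambda_j(u)-|\Pi_j\cap c|=\lambda_j(v_{NE}).
\]
Exchanging the two configurations gives $\lambda_j'=\lambda_j$ at all vertices outside $[0,A]^2$. The grid can be arbitrarily fine, so \eqref{max} gives the conclusion.
\end{proof}

We can now build the coupling. It resamples a few lines of an ensemble in a window, a device used systematically by Corwin and Hammond \cite{CH}.

\begin{lemma}\label{coupling}
For all $a,\epsilon>0$ there is $A$ such that, for large $n$, two copies $\Pi_0,\Pi_0'$ with permutations $\sigma,\sigma'$ can be coupled so that
\begin{enumerate}
\item[(i)] $\sh\sigma'=\sh\sigma$;
\item[(ii)] $\beta(C(\sigma');\sigma)\le\epsilon$;
\item[(iii)] $\Pi_0$ and $\Pi_0'$ agree outside $[0,A]^2$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{forget} with error $\epsilon/4$, and let $R$ be large. Retain the shape, all $X_j,Y_j$ with $j>k$, and the parts of the other $X_j,Y_j$ outside $[0,R]$. Let $\Pi_0'$ be a conditionally independent copy of $\Pi_0$ given these data. Then (i) holds and $\Pi_k'=\Pi_k$.

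For (ii), let $M$ be the number of abscissas in $[0,R]$, and put $N_j=|X_j\cap[0,R]|$ and $N=\sum_{j\le k}N_j$. Then $m/M\to a/R$ in probability, and each $N_j$ is asymptotically Poisson with mean $R$. By (c), with probability $1-o(1)$ we have $N_j\le\lambda_j(0,0)-\lambda_{j+1}(0,0)$ for all $j\le k$. On this event \eqref{order} imposes no constraint, and the $N$ new abscissas are independent and uniform on $[0,R]$.

Condition on $\sigma$, on $M$, and on the corresponding number of ordinates. This fixes the $N_j$ and the ranks of the discarded abscissas. The $(M+N)_N$ ways to interleave the $N$ labelled new abscissas with the $M$ old ones are equally likely. Each of the $(M)_N$ interleavings with the retained abscissas arises from at least one of them. So the law of the new ranks is within $1-(M)_N/(M+N)_N=O(N^2/M)$ of that of a uniform sample without replacement from $[M]$.

Up to an error $O(N^2/M)$, the letters $j\le k$ therefore occur in $(\xi_i')_{i\le m}$ with independent $\mathrm{Binomial}(N_j,m/M)$ multiplicities, in uniformly random places. Moreover,
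\[
\|\mathrm{Binomial}(N_j,a/R)-\mathrm{Poisson}(a)\|\le a/R+a|N_j/R-1|.
\]
The same argument applies, conditionally independently, to the ordinates. Comparing with the nonrandom law in which all multiplicities are independent $\mathrm{Poisson}(a)$, we get
\[
\limsup_n\beta(Z_k';\sigma)\le4k\big(a/R+a/\sqrt R\big).
\]
Choose $R$ to make this less than $\epsilon/2$. Lemma~\ref{forget}, applied to $\Pi_0'$, gives (ii).

For (iii), put $R_k=R$. For $j=k,\dots,1$, use Lemma~\ref{coalesce} to choose $A_j>R_j$ such that $\cE(j,R_j,A_j)$ has probability at least $1-\epsilon/(2k)$ for large $n$, and put $R_{j-1}=A_j+1$. With probability at least $1-\epsilon$ all these events hold for both configurations. Starting from $\Pi_k'=\Pi_k$ and applying Lemma~\ref{confine} $k$ times gives (iii) with $A=R_0$.
\end{proof}

\section{Spearman's uniform metric and the other metrics jointly}

We first record the distribution of $H=n-\rho_\infty$.

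\begin{lemma}\label{law}
For all $h\ge1$, $\PP[H>h]\le\exp(-\lfloor h/2\rfloor^2/n)$. For fixed $a$, uniformly in $1\le h\le a\sqrt n$,
\[
\PP[H>h]=e^{-h^2/n}+o(1),\qquad \PP[H=h]=\frac{2h}ne^{-h^2/n}+o(n^{-1/2}).
\]
\end{lemma}

\begin{remark}
The exponential limit of $H^2/n$ appears in \cite{J}, where its mean is stated as $1/2$. The count below shows that the mean is $1$.
\end{remark}

\begin{proof}
If $H>h$, the first $\lfloor h/2\rfloor$ positions avoid the largest $\lfloor h/2\rfloor$ values. This gives the tail bound.

Call $n-|i-i'|$ the depth of the entry $(i,i')$. There are $2h$ entries of depth $h$ and $h(h+1)$ of depth at most $h$, with at most $h$ of the latter in any row or column. The number of the latter occupied by $\sigma$ thus has $r$th factorial moment $(h^2/n)^r+o(1)$, and it is asymptotically Poisson. This gives the first formula.

Now condition on a given entry of depth $h$ being occupied. The same computation applies to the other entries of depth at most $h$, and to those of depth less than $h$. Summing over the given entry, these yield matching lower and upper bounds for $\PP[H=h]$.
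\end{proof}

\begin{theorem}\label{main}
Let $\sigma,\sigma^*$ be independent and uniform in $S_n$, and let $W_n$ be stable. Then
\[
\sup_F\Big|\E F\big(\rho_\infty(\sigma),\cyc\sigma,\sh\sigma,W_n(\sigma)\big)-\E F\big(\rho_\infty(\sigma^*),\cyc\sigma,\sh\sigma,W_n(\sigma)\big)\Big|\longrightarrow0,
\]
where $F$ ranges over all functions with values in $[0,1]$ that are $1$-Lipschitz in the last argument. In particular,
\[
\beta\big(\rho_\infty(\sigma);(\cyc\sigma,\sh\sigma)\big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Write $\approx$ between two random tuples if the corresponding supremum tends to $0$. Fix $a$ and let $m=\lceil a\sqrt n\rceil$. Let $C^+$ and $C^-$ be the two $m\times m$ corners of the permutation matrix that contain the entries $(1,n)$ and $(n,1)$. Let $\sigma_1,\sigma_2,\sigma_3$ be further independent uniform permutations. We claim that
\begin{multline}\label{split}
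\big(C^+(\sigma),C^-(\sigma),\cyc\sigma,\sh\sigma,W_n(\sigma)\big)\\
\approx\big(C^+(\sigma_1),C^-(\sigma_2),\cyc\sigma_3,\sh\sigma,W_n(\sigma)\big).
\end{multline}

In Section~\ref{cycles}, choose $L_n$ so that $L_n\epsilon_n\to0$. For large $n$, $G$ determines $C^+$, $C^-$ and the shape. Two permutations with the same $G$ differ by at most $nL_n$ exchanges of adjacent positions, so $G$ determines $W_n$ up to an error $L_n\epsilon_n$. By Corollary~\ref{cyc} we may replace $\cyc\sigma$ by $\cyc\sigma_3$.

Next apply Lemma~\ref{coupling} at the corner $C^+$, by reflecting the square. On the event in (iii), the two configurations have the same number of points in the $A\times A$ box, and this number is tight. Move these points to their new places one at a time, first horizontally and then vertically. Each crossing of another coordinate exchanges two adjacent positions or values, and the number of crossings is $O(\sqrt n)$ in probability. So on this event $W_n(\sigma')-W_n(\sigma)\to0$ in probability.

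With probability $1-o(1)$, the $m$ abscissas and $m$ ordinates that define $C^-$ all belong to points outside the box. On the event in (iii) we then have $C^-(\sigma')=C^-(\sigma)$. The shapes are always equal.

In the expectation of a test function we may therefore do the following. Replace $\sigma$ by $\sigma'$ throughout, at no cost. Return to $\sigma$ in every argument except $C^+$, at a cost $\epsilon+o(1)$. Then use (ii) to replace $C^+(\sigma')$ by $C^+(\sigma_1)$, at a cost $\epsilon$. Since $\epsilon$ is arbitrary, this separates $C^+$. The same argument at the opposite corner proves \eqref{split}.

Taking marginals in \eqref{split} shows that its right side is also
\[
\approx\big(C^+(\sigma^*),C^-(\sigma^*),\cyc\sigma,\sh\sigma,W_n(\sigma)\big).
\]
Finally, $\min\{H,m+1\}$ is a function of $(C^+,C^-)$, and $\PP[H>m]\to e^{-a^2}$ by Lemma~\ref{law}. Let $a\to\infty$. The last assertion is the case $W_n=0$.
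\end{proof}

For the bi-invariant metrics alone, the remaining dependence can be computed. To first order it comes from the fixed points and $2$-cycles.

\begin{theorem}\label{rate}
For $\sigma$ uniform in $S_n$,
\[
\lim_{n\to\infty}n\,\beta\big(\rho_\infty(\sigma);\cyc\sigma\big)=\frac92\,e^{-5/2}.
\]
\end{theorem}

\begin{proof}
Let $\Gamma$ be a simple graph on $n$ vertices and $g$ a uniform labelling of its vertices by $[n]$. For a pair $e=uv$ put $H_e=n-|g(u)-g(v)|$, and let $H_\Gamma=\min_{e\in\Gamma}H_e$. Note that $\PP[H_e=h]=2h/(n)_2$ for $1\le h<n$. As in \cite{J,Du}, a uniform permutation of given type is obtained by labelling a fixed collection of cycles. So the conditional law of $H$ is that of $H_\Gamma$, where $\Gamma$ is the simple graph underlying the cycles. This graph has $n-c_1-c_2$ edges.

Let $M=\lceil\sqrt n\log n\rceil$. All graphs below have degrees at most $2$ and at least $0.9n$ edges. Such a graph has a matching that covers at least $0.6n$ vertices. For $\lfloor M/8\rfloor$ rounds, reveal the vertex with the smallest unrevealed label, and the label of its partner if it has one. The first label is at most $M/4$. Call the round a success if the second exceeds $n-M/2$; this forces $H_\Gamma\le M$. Before the first success, each round succeeds with conditional probability at least $M/(4n)$. Hence
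\begin{equation}\label{tail}
\PP[H_\Gamma>M]=O(n^{-3}).
\end{equation}

We compute the effect of adding an edge $e=uv$. For labels $x\ne y$, a labelling conditioned on $g(u)=x$ and $g(v)=y$ is obtained from an unconditioned one by two transpositions. Outside an event of probability $O(M/n)$, the vertices $u,v,g^{-1}(x),g^{-1}(y)$ are distinct and pairwise nonadjacent in $\Gamma$, and all their neighbours have labels in $(M,n-M]$. Every affected edge $e'$ then has $H_{e'}>M$ both before and after. By \eqref{tail}, the conditioning changes $\cL(H_\Gamma)$ by $O(M/n)$.

For a law $\nu$ on $[n]$, take independent $Z\sim\nu$ and $Z^*\sim\cL(H_e)$, and define the signed measure
\[
\Delta\nu=\E\big[(\delta_{\min\{Z,Z^*\}}-\delta_Z)1_{\{Z^*\le M\}}\big].
\]
The map $\Delta$ is linear and has norm $O(M^2/n^2)$. Conditioning on the labels of $e$ and using \eqref{tail}, we get, in total variation,
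\begin{equation}\label{edge}
\cL(H_{\Gamma+e})-\cL(H_\Gamma)=\Delta\cL(H_\Gamma)+O(M^3/n^3).
\end{equation}

Since $\E\,2^{c_1+\dots+c_n}=n+1$, there are at most $\log^2n$ cycles with probability $1-O(n^{-3})$. The graph of such a type is turned into a path on $n$ vertices by $O(\log^2n)$ deletions and additions of edges. By \eqref{edge}, all laws met on the way are within $O(n^{-1}\log^4n)$ of the law for the path, and hence of $\nu=\cL(H)$. Summing \eqref{edge} gives, for these types,
\[
\cL(H\mid\cyc\sigma)=\cL(H_{\rm path})+(1-c_1-c_2)\Delta\nu+O(n^{-3/2}\log^5n).
\]
Subtract the mean, using $\E(c_1+c_2)=3/2$, to get
\[
\beta(H;\cyc\sigma)=\E\big|c_1+c_2-\tfrac32\big|\cdot\|\Delta\nu\|+o(1/n).
\]

The variable $c_1+c_2$ converges with all moments to a Poisson variable of mean $3/2$. So the first factor tends to $\frac92e^{-3/2}$. In the second, the restriction $Z^*\le M$ can be dropped by Lemma~\ref{law}. This leaves the signed measure with masses
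\[
\frac{2h}{(n)_2}\PP[H>h]-\frac{h(h-1)}{(n)_2}\PP[H=h].
\]
Use the asymptotics of Lemma~\ref{law} for $h\le a\sqrt n$ and its tail bound for larger $h$, and let $a\to\infty$. We obtain
\[
n\|\Delta\nu\|\longrightarrow\frac12\int_0^\infty2x\,|1-x^2|\,e^{-x^2}\,dx=e^{-1},
\]
which completes the proof.
\end{proof}

\end{document}
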